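# The space of learnable interactions in neural network models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The problem of learning $p=\alpha N$ random patterns in a fixed number $r$ of sweeps is considered. Each site of the network learns on its own and sees the patterns in the same order in every sweep. It may perform any computation, but retains only $o(N)$ bits per bond. The patterns are unbiased Ising or Gaussian vectors, and in the Ising case no single bond may carry a finite fraction of the norm. For every $\alpha$ and $r$, the set of distributions of stabilities that can be approached as $N\to\infty$ is determined exactly. It is the closure of the set of final distributions of a Brownian motion which receives $r$ constrained kicks. Every member is approached by a local rule with a bounded number of variables per bond. For one sweep, an explicit formula is obtained for the least fraction of errors. When $r\to\infty$ after $N\to\infty$, a replica-symmetric ground state can be learned if and only if it is locally stable.

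## 1. Introduction

The calculation of Gardner (1988), made rigorous by Shcherbina and Tirozzi (2003), shows that $p=\alpha N$ random patterns can be stored with stability $\kappa\ge0$ up to the ratio

$$\alpha_c(\kappa)=\left(\int_{-\kappa}^\infty \mathrm Dz\,(z+\kappa)^2\right)^{-1},\tag{1}$$

where $\mathrm Dz$ is the standard Gaussian measure. Gardner and Derrida (1988) extended the calculation to storage with errors. These results say which interactions exist, but the interactions must still be learned. The Hebb rule sees each pattern once and leaves a fraction $H(\alpha^{-1/2})$ of the bits unstable, where $H(x)=\int_x^\infty \mathrm Dz$. Gardner's local algorithm sweeps through the patterns until no error remains. Two questions lie between these extremes. What is the best that *any* rule can do in $r$ sweeps? How much is lost by requiring the rule to be local? This paper answers both, for rules whose memory is too small to hold the patterns themselves.

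The network has $N+1$ sites, zero thresholds and independent uniform patterns $\xi_i^\mu=\pm1$, $\mu=1,\dots,p$, with $p/N\to\alpha\in(0,\infty)$. At a given site $i$, let $x^\mu\in\mathbb R^N$ have components $\xi_i^\mu\xi_j^\mu$, $j\ne i$, and let $w$ be the vector of couplings $J_{ij}$, normalised to unit length. The stabilities and their distribution are

$$\lambda^\mu=x^\mu\cdot w,\qquad \nu_N=\frac1p\sum_\mu\delta_{\lambda^\mu}.\tag{2}$$

The components of the $x^\mu$ are independent uniform signs. This will be called the Ising case. The Gaussian case, in which they are independent standard normal variables, is treated at the same time.

A *rule with $r$ sweeps* is defined as follows. The patterns are shown in the order $1,\dots,p$, and this is done $r$ times. The site has a memory with at most $\mathrm e^M$ states. After each presentation the new state is an arbitrary measurable function of the old state, the pattern and the time. The final state determines $w$. All these functions may also use random numbers independent of the $x^\mu$, which include the bits $\xi_i^\mu$.

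A sequence of rules is *admissible* if $M=o(N^2)$ and, in the Ising case, $\max_j|w_j|$ is bounded by a sequence tending to zero. With $M$ of order $N^2$ the site could keep all the Ising patterns. The second condition excludes couplings dominated by a few bonds, whose fields are not Gaussian even without learning.

A rule is *local* if each bond carries a bounded number of variables, of $O(\log N)$ bits each, which change in only two ways. At a presentation, the site computes a scalar $c$ from the fields produced by these variables, and bond $j$ adds $cx_j^\mu/N$ to one of them. At prescribed times, each bond replaces its variables by fixed functions of them.

The closest earlier work is of two kinds. The first gives lower bounds on memory. Dagan, Kur and Shamir (2019) proved that, in one sweep, order $N^2$ bits are needed to find an approximate null vector of $N-1$ Gaussian vectors, or to separate certain constructed data sets. Bounds for several sweeps are known for other problems (Lyu *et al* 2023, Braverman *et al* 2024). These results allow arbitrary rules, but they do not determine the best performance with a smaller memory.

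The second kind gives exact results within restricted classes of algorithms. Kinouchi and Caticha (1992) optimised on-line rules for generalisation, and Celentano *et al* (2020) treated first-order methods of estimation. Algorithms that build a solution from orthogonal increments were introduced by Subag (2021) and Montanari (2019). They were applied to the perceptron by El Alaoui and Sellke (2022) and by Montanari and Zhou (2024), who describe the resulting distributions by a stochastic control problem. Huang and Sellke (2025) proved matching bounds for Lipschitz algorithms in spin glasses, and Huang, Sellke and Sun have announced such a result for the perceptron. Our algorithm and our limit of many sweeps are of this type. What is new is the exact answer for each finite $r$, with a converse that assumes no form, continuity or running time for the rule.

In § 2 the attainable distributions are described. In § 3 it is proved that no admissible rule goes beyond them, and in § 4 that local rules reach them. One sweep is solved in § 5, and the limit of many sweeps is taken in § 6.

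## 2. Distribution of stabilities after a fixed number of sweeps

The answer is given by a problem for a single pattern. A *scheme* consists of a clock and a set of kicks. The clock is a function

$$q(t)=q(0)+\alpha\int_0^te(t')\,\mathrm dt',\qquad 0\le t\le r,\tag{3}$$

with $e\ge0$, $q(0)\ge0$ and $q(r)=1$. Time is measured in sweeps, so the pattern at position $s\in[0,1)$ is seen at times $s,s+1,\dots,s+r-1$. Write $q_j(s)=q(s+j-1)$ and $e_j(s)=e(s+j-1)$.

Let $B$ be a standard Brownian motion on $[0,1]$. Let $U$ be an independent standard normal variable, which can encode any extra randomness. The kick $c_j(s)$, $j=1,\dots,r$, is a jointly measurable function of $s$, $U$ and the path of $B$ up to time $q_j(s)$. The kicks must satisfy

$$\mathbb E\Big(\sum_ja_jc_j(s)\Big)^2\le\sum_ja_j^2e_j(s)\qquad\text{for all } s \text{ and all } a\in\mathbb R^r.\tag{4}$$

The stability produced by the scheme is

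$$\lambda=B(1)+\sum_{j=1}^rc_j(s),\tag{5}$$

with $s$ uniform on $[0,1)$. Let $\mathcal S_r(\alpha)$ be the weak closure of the set of laws of $\lambda$.

The interpretation is that $q(t)$ is the squared length of the part of $w$ already decided at time $t$. The field of a pattern diffuses while other patterns are learned. It can be pushed only when its own pattern is shown, and each push uses up some of the length.

An equivalent form will be useful. Put $q_0=0$, $q_{r+1}=1$ and $Q_j=q_j-q_{j-1}$. The Brownian bridges between the times $q_j$ are independent of the increments between them, and can be absorbed into $U$. We may therefore write

$$\lambda=\sum_{j=1}^{r+1}\sqrt{Q_j(s)}\,Z_j+\sum_{j=1}^rc_j,\qquad c_j=F_j(s,U,Z_1,\dots,Z_j),\tag{6}$$

with independent standard normal $Z_j$. Distances between distributions will be taken in the bounded Lipschitz metric.

**Theorem 1.** *Fix $\alpha>0$ and $r\ge1$. In both the Ising and the Gaussian case:*

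*(a) For every admissible sequence of rules with $r$ sweeps, $\operatorname{dist}(\nu_N,\mathcal S_r(\alpha))\to0$ in probability.*

*(b) For every $\nu\in\mathcal S_r(\alpha)$ and $\eta>0$, there is an admissible local rule with $r$ sweeps such that $\operatorname{dist}(\nu_N,\nu)<\eta$ with probability tending to one.*

For any bounded continuous cost $V$, the best limiting cost per pattern is thus the infimum of $\mathbb EV(\lambda)$ over schemes. This holds at each site, and hence for the average over the network. The appendix shows that the same is true for the number of errors. The best limiting expected fraction of stabilities below $\kappa$ is

$$f_r(\alpha,\kappa)=\inf_{\rm schemes}\mathbb P(\lambda<\kappa).\tag{7}$$

The Hebb rule corresponds to $r=1$, $e=1/\alpha$ and $c_1=\alpha^{-1/2}$. At the other extreme, taking all $a_j=1$ in (4) and integrating over $s$ gives

$$\alpha\,\mathbb E(\lambda-B(1))^2\le1.\tag{8}$$

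If $\lambda\ge\kappa$ always, (8) gives $\alpha\le\alpha_c(\kappa)$. Gardner's bound is therefore what remains of (4) when the order of events is forgotten.

## 3. Bound for arbitrary learning rules

In this section Theorem 1(a) is proved. An arbitrary rule has no natural increments, so they have to be constructed. Working backwards from $w$, we predict each vector from the earlier contents of the memory and a weak noisy observation of that vector. The observations remove any fluctuations confined to a few directions. This use of Gaussian observations follows Eldan (2020) and El Alaoui and Montanari (2022).

### 3.1. Results used in the proof

Mutual information is denoted by $I$, the operator norm by $\|\cdot\|$ and the Frobenius norm by $\|\cdot\|_F$. Let $X$ be a matrix of $n=O(N)$ patterns.

(A) Let $|u|\le1$, let $G$ be any random variable, and let $y_\rho=\sqrt\rho\,u+g$ with $g$ an independent standard Gaussian vector. With $\Gamma_\rho=\operatorname{Cov}(u\mid G,y_\rho)$,

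$$I(u;y_T\mid G)=\tfrac12\int_0^T\mathbb E\operatorname{tr}\Gamma_\rho\,\mathrm d\rho\le\tfrac12T,\qquad \int_0^\infty\mathbb E\operatorname{tr}\Gamma_\rho^2\,\mathrm d\rho\le1.$$

The first formula is due to Guo *et al* (2005). The second follows from $\frac{\mathrm d}{\mathrm d\rho}\mathbb E\operatorname{tr}\Gamma_\rho=-\mathbb E\operatorname{tr}\Gamma_\rho^2$ (Payaró and Palomar 2009).

(B) For any random variable $W$ there is a copy $X'$ of $X$, independent of $W$, such that $\mathbb E\|X-X'\|_F^2$ is at most $CN\sqrt{I(X;W)}$ in the Ising case and at most $2I(X;W)$ in the Gaussian case. These are the transport inequalities of Marton (1986) and Talagrand (1996), applied conditionally on $W$.

(C) $\mathbb E\|X\|^2=O(N)$. If $n/N\to\theta^2>0$, then $\|X\|/\sqrt N\to1+\theta$ in probability (Yin *et al* 1988).

(D) For an Ising pattern $x$, a fixed vector $v$ and a 1-Lipschitz function $\varphi$,

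$$\Big|\mathbb E\varphi(x\cdot v)-\int \mathrm Dz\,\varphi(|v|z)\Big|\le C\max_j|v_j|.$$

This is the Berry–Esseen bound in the Wasserstein metric. For a Gaussian pattern the left side vanishes.

### 3.2. A single increment

Let $b=(b_\mu)$ assign to each row of $X$ a label from a fixed finite set. Fix a bounded Lipschitz function for each label, and define

$$\Phi(X,b,v)=\frac1N\sum_\mu\Big[\varphi_{b_\mu}(x^\mu\cdot v)-\int \mathrm Dz\,\varphi_{b_\mu}(|v|z)\Big].\tag{9}$$

**Lemma.** *Let $u$ and $G$ be random, with $|u|\le1$ and, in the Ising case, $\max_j|u_j|=o(1)$ uniformly. Let $T$ be an integer with $\sqrt N\ll T\ll N$, and suppose that*

$$I(X;G)=o(T^2),\qquad I(X;u\mid G)=o(T).\tag{10}$$

*Then there is $\rho\le T$ such that, with $y=y_\rho$ and $\Delta=u-\mathbb E[u\mid G,y]$:*

*(i) $\mathbb E(v\cdot\Delta)^2\to0$ for any $v$ determined by $(G,y)$ with $|v|\le2$;*

*(ii) $\mathbb E|\Phi(X,b,\Delta)|\to0$ for any labels $b$ determined by $(X,G,y)$.*

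*Proof.* Put $R=1+I(X;u\mid G)=o(T)$ and

$$m_\rho=\mathbb E[u\mid G,y_\rho],\qquad m'_\rho=\mathbb E[u\mid G,y_\rho,X],\qquad \Gamma_\rho=\operatorname{Cov}(u\mid G,y_\rho,X).$$

Given $(G,u)$, the observation $y_\rho$ is independent of $X$. Hence

$$I(X;y_\rho\mid G)+I(X;u\mid G,y_\rho)=I(X;u\mid G)\le R.\tag{11}$$

For the same reason, and by (A),

$$I(X;y_T\mid G)=I(u;y_T\mid G)-I(u;y_T\mid G,X)=\tfrac12\int_0^T\mathbb E|m'_\rho-m_\rho|^2\,\mathrm d\rho.$$

The integral of $\mathbb E|m'_\rho-m_\rho|^2/2R+\mathbb E\operatorname{tr}\Gamma_\rho^2$ over $[0,T]$ is therefore at most 2. We can choose $\rho\le T$, and drop it from the notation, so that

$$\mathbb E|m'-m|^2\le4R/T\to0,\qquad \mathbb E\operatorname{tr}\Gamma^2\le2/T.\tag{12}$$

Statement (i) follows, since $\mathbb E(v\cdot\Delta)^2=\mathbb E[v^{\mathsf T}\Gamma v+(v\cdot(m'-m))^2]$.

For (ii), draw $T$ replicas $u^1,\dots,u^T$ independently from the law of $u$ given $(X,G,y)$. Put $\Delta^a=u^a-m$ and $W=(G,y,b,u^1,\dots,u^T)$. Conditional independence and (11) give

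$$I(X;u^1,\dots,u^T\mid G,y)\le T\,I(X;u\mid G,y)\le TR.$$

The labels have entropy $O(N)$. Thus

$$I(X;W)\le o(T^2)+R+TR+O(N)=o(T^2).$$

By (B) there is a copy $X'$, independent of $W$, such that $D=X-X'$ satisfies $\mathbb E\|D\|_F^2=o(NT)$. By (C), $\mathbb E\|D\|^2=O(N)$.

Let $V$ be the matrix with columns $u^a-m'$. Given $(X,G,y)$, these columns are independent and centred, with covariance $\Gamma$ and length at most 2. By (12),

$$\mathbb E\|V^{\mathsf T}V\|_F^2\le16T+T^2\,\mathbb E\operatorname{tr}\Gamma^2\le18T.$$

The Schwarz inequality gives

$$\|DV\|_F^2=\operatorname{tr}(D^{\mathsf T}D\,VV^{\mathsf T})\le\|D\|\,\|D\|_F\,\|V^{\mathsf T}V\|_F.$$

Hölder's inequality then gives $\mathbb E\|DV\|_F=o(\sqrt{NT})$. Together with (12), this yields

$$\frac1T\sum_a\mathbb E|D\Delta^a|\le T^{-1/2}\,\mathbb E\|DV\|_F+\mathbb E\big(\|D\|\,|m'-m|\big)=o(\sqrt N).\tag{13}$$

Each $(X,b,\Delta^a)$ has the law of $(X,b,\Delta)$, and the test functions are Lipschitz. Therefore

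$$\mathbb E|\Phi(X,b,\Delta)|\le\frac1T\sum_a\Big(\mathbb E|\Phi(X',b,\Delta^a)|+CN^{-1/2}\,\mathbb E|D\Delta^a|\Big).$$

The second term tends to zero by (13). In the first, the rows of $X'$ are independent of each other and of $(b,\Delta^a)$. It tends to zero by the law of large numbers and (D). ∎

### 3.3. Decomposition of the learned couplings

By fixing the random numbers at a worst value for each $N$, we may suppose that the rule is deterministic. Fix $K\ge2$ and cut the patterns into $K$ consecutive blocks of size $p/K+O(1)$. Learning then has $L=rK$ steps, each of which reads one block. Block $k$ is read at the steps $\tau_j=(j-1)K+k$, $j=1,\dots,r$.

Let $\Pi_\tau$ be the list of the memory states at the ends of the first $\tau$ steps. Its entropy is at most $LM$. The event that $\Pi_\tau$ takes a given value is an intersection of conditions, each involving one block. The blocks are therefore independent given $\Pi_\tau$.

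Put $T_*=\max(\sqrt M,\sqrt N)$ and $\omega=(N/T_*)^{1/(L+1)}$, so that $\omega\to\infty$. The integers $T_\tau=\lceil T_*\omega^{L+1-\tau}\rceil$ satisfy

$$T_*\ll T_L\ll\dots\ll T_1\ll N.$$

Let $g_1,\dots,g_L$ be independent standard Gaussian vectors. Starting from $u_L=w$, define for $\tau=L,\dots,1$

$$y_\tau=\sqrt{\rho_\tau}\,u_\tau+g_\tau,\qquad u_{\tau-1}=\mathbb E[u_\tau\mid\Pi_{\tau-1},y_\tau,\dots,y_L].\tag{14}$$

The numbers $\rho_\tau\le T_\tau$ are chosen in turn by the lemma, as follows.

Write $Y_\tau=(y_{\tau+1},\dots,y_L)$. By (A) and the chain rule, the information that $Y_\tau$ carries about the patterns, conditionally on any function of the patterns, is at most

$$\tfrac12\sum_{\sigma>\tau}T_\sigma=o(T_\tau).\tag{15}$$

Let $A$ be the block read at step $\tau$, and let $X$ consist of all the other patterns. Put $G=(\Pi_{\tau-1},Y_\tau,g_1,\dots,g_{\tau-1})$. The noise vectors in $G$ are independent of the patterns, of $Y_\tau$ and of $g_\tau$, so they affect neither informations nor conditional expectations. We have

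$$I(X;G)\le LM+o(T_\tau)=o(T_\tau^2).$$

The vector $u_\tau$ is a function of $(\Pi_{\tau-1},A,Y_\tau)$, and $I(X;A\mid\Pi_{\tau-1})=0$. Hence, by (15),

$$I(X;u_\tau\mid G)\le I(X;A\mid\Pi_{\tau-1},Y_\tau)\le I(X;Y_\tau\mid\Pi_{\tau-1},A)=o(T_\tau).$$

Conditional expectations inherit the bounds on $|w|$ and $\max_j|w_j|$. The lemma thus applies with $T=T_\tau$, and it supplies $\rho_\tau$.

Put $\Delta_0=u_0$, $\Delta_\tau=u_\tau-u_{\tau-1}$ and $d_\tau=|\Delta_\tau|^2$, so that $w=\sum_\tau\Delta_\tau$. By (14), all of $u_0,\dots,u_{\tau-1}$ are determined by $(G,y_\tau)$. Part (i) of the lemma therefore gives

$$\Delta_\sigma\cdot\Delta_\tau\to0\quad(\sigma\ne\tau),\qquad \sum_\tau d_\tau\to1\tag{16}$$

in probability. In part (ii), the label of a pattern outside $A$ may record its block and its earlier fields $x^\mu\cdot\Delta_\sigma$, $\sigma<\tau$, rounded to any fixed finite grid.

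The first increment is treated separately. By (15), $\Delta_0$ carries information $o(N)$ about the patterns. Let $X$ now contain all patterns, and let the labels be the block indices. For a fixed $v$, Hoeffding's inequality shows that the centred value $\bar\Phi$ of (9) satisfies $\mathbb E\exp(cN\bar\Phi^2)\le2$ for some $c>0$. The Donsker–Varadhan inequality gives $cN\,\mathbb E\bar\Phi^2\le o(N)+\ln2$ when $v=\Delta_0$. With (D), it follows that $\Phi(X,b,\Delta_0)\to0$ in probability.

### 3.4. The thermodynamic limit

Let $P_k$ be the empirical distribution, over block $k$, of the vector $(x^\mu\cdot\Delta_\tau)_{0\le\tau\le L}$. By (C) these random distributions are tight. Take any subsequence along which $(d_0,\dots,d_L,P_1,\dots,P_K)$ converges in law. The limit has the following properties almost surely.

First, $\sum_\tau d_\tau=1$, by (16).

Second, if $\tau$ is not one of the steps $\tau_j$ of block $k$, then under $P_k$ the coordinate $\tau$ is centred normal with variance $d_\tau$ and is independent of the earlier coordinates. This follows from § 3.3, on refining the grid and using a countable determining family of test functions.

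Third, let $c_j$ denote the coordinate $\tau_j$, and put $\theta=\sqrt{\alpha/K}$. Apply (C) for block $k$ to the vector $\sum_ja_j\Delta_{\tau_j}$. By (16) and Fatou's lemma,

$$\mathbb E_{P_k}\Big(\sum_ja_jc_j\Big)^2\le(1+\theta)^2\,\frac K\alpha\sum_ja_j^2d_{\tau_j}.\tag{17}$$

A scheme is now built from the limit. Set $q(0)=d_0$, and set $e=Kd_\tau/\alpha$ on $[(\tau-1)/K,\tau/K)$.

For block $k$, the steps $\tau_1,\dots,\tau_r$ separate the other coordinates into $r+1$ groups. Write the sum over group $j$ as $(Q_j^k)^{1/2}Z_j$, with $Z_j$ standard normal; an independent $Z_j$ is used if $Q_j^k=0$. Each $Z_{j+1}$ is independent of $Z_1,c_1,\dots,Z_j,c_j$. Drawing the $c_j$ successively from their conditional laws, we can therefore represent $c_j$ as a function of $(U,Z_1,\dots,Z_j)$.

For $s\in[(k-1)/K,k/K)$, use the kicks $c_j/(1+\theta)$ in (6). They satisfy (4), by (17). For these $s$,

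$$Q_j(s)\ge Q_j^k,\qquad \sum_j\big(Q_j(s)-Q_j^k\big)=\sum_jd_{\tau_j}.$$

Replacing $Q_j^k$ by $Q_j(s)$ thus changes the stability by at most $1/K$ in mean square, after averaging over $k$. By (17), rescaling the kicks changes it by at most $\theta^2/\alpha=1/K$ in mean square.

The limit of $\nu_N$ is the law of the sum of the coordinates under $K^{-1}\sum_kP_k$. It consequently lies within $2/\sqrt K$ of $\mathcal S_r(\alpha)$. The subsequence and $K$ were arbitrary, and Theorem 1(a) follows. ∎

## 4. Local learning algorithm

In this section Theorem 1(b) is proved. It is enough to approximate the law of a given scheme, written in the form (6).

### 4.1. Preparation of the scheme

Three changes are made, each of which moves the law by an arbitrarily small amount.

First, replace $q(t)$ by $(1-\varepsilon)q(t)+\varepsilon(1+t)/(r+1)$ and multiply the kicks by $\sqrt{1-\varepsilon}$. Then $q(0)>0$, the rate $e$ is bounded below, and (4) holds with a margin proportional to $|a|^2$.

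Second, divide $[0,1)$ into $K$ equal intervals and average $e_j(s)$ and $F_j(s,\cdot)$ over each of them. Jensen's inequality preserves (4) and its margin. The clock is unchanged at multiples of $1/K$. In interval $k$, replace $Q_j(s)$ by its value $Q_j^k$ at the left endpoint. As $K\to\infty$ the averaged kicks converge in $L^2$, and these variances converge uniformly. Fix a large $K$.

Third, approximate the kicks of each interval in $L^2$ by bounded Lipschitz functions that vanish when $U$ exceeds a large number $U_0$. The matrix $\operatorname{diag}(e_j)-(\mathbb Ec_ic_j)$ remains positive, and we write it as $SS^{\mathsf T}$. Choose bounded Lipschitz orthonormal functions $\chi_1,\dots,\chi_r$ of $U$, supported in $U>U_0$, and add $\sum_iS_{ji}\chi_i(U)$ to $c_j$. This alters $\lambda$ only on an event of small probability.

Each interval $k$ now has bounded Lipschitz kicks $c_j=F_j^k(U,Z_1,\dots,Z_j)$ with

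$$\mathbb Ec_ic_j=e_j\delta_{ij},\qquad e_j>0.\tag{18}$$

### 4.2. The algorithm

Blocks and steps are as in § 3.3. Put $d_{-1}=1$, $d_0=q(0)$ and $d_\tau=q(\tau/K)-q((\tau-1)/K)$. Each bond carries one component of each of the vectors $v_{-1},v_0,\dots,v_L$. The first two are drawn at random, with independent $\mathcal N(0,d_\sigma/N)$ components.

Suppose that step $\tau=\tau_j$ reads block $k$. When $x^\mu$ is shown, the site computes the fields $h_\sigma=x^\mu\cdot v_\sigma$ for $\sigma<\tau$. It sets $U=h_{-1}$ and, for $i=1,\dots,j$,

$$Z_i=(Q_i^k)^{-1/2}\Big(\sum_{\tau_{i-1}\le\sigma<\tau_i}h_\sigma-c_{i-1}\Big),\qquad c_i=F_i^k(U,Z_1,\dots,Z_i),\tag{19}$$

where $\tau_0=0$ and $c_0=0$. The last of these kicks, $c^\mu=c_j$, is the strength of a Hebbian update. Over the block the bonds accumulate $z_\tau$, and at its end they form $v_\tau$:

$$z_\tau=\frac1N\sum_{\mu\in\text{block }k}c^\mu x^\mu,\qquad v_\tau=z_\tau-\sum_{\sigma<\tau}\beta_{\tau\sigma}v_\sigma.\tag{20}$$

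The constants $\beta_{\tau\sigma}$ are specified below. The output is proportional to $v_0+\dots+v_L$.

### 4.3. Analysis

Consider Gaussian patterns first. For the moment, let the $\beta_{\tau\sigma}$ be the random coefficients that make $v_\tau$ orthogonal to all the earlier vectors, and orthogonalise $v_0$ against $v_{-1}$ as well.

We claim that $|v_\sigma|^2\to d_\sigma$, and that in each block the joint empirical distribution of the fields converges, with its second moments, to the law of

$$h_\sigma=\sqrt{d_\sigma}\,\zeta_\sigma+\sum_jc_j\,\delta_{\sigma,\tau_j}.\tag{21}$$

Here the $\zeta_\sigma$ are independent standard normal variables, the $c_j$ are given by (19), and convergence is in probability. Under (21), the variables $U,Z_1,Z_2,\dots$ of (19) are independent and standard normal, so (18) applies.

The claim is proved by induction, using the conditioning method of Bolthausen (2014). It is clear for $\sigma\le0$. Before step $\tau$, condition on the two initial vectors, on all the products $X_lv_\sigma$ with $\sigma<\tau$, and on the earlier $z_\sigma$. Here $X_l$ is the matrix of block $l$.

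Let $P$ project orthogonally to the earlier $v_\sigma$. Let $P_l$ project orthogonally to the vectors of kicks already used by block $l$. The earlier $z_\sigma$ lie in the span of the earlier $v_\sigma$, so $(1-P_l)X_lP=0$. Conditionally, therefore,

$$X_lP=P_l\tilde X_lP,$$

with independent standard Gaussian matrices $\tilde X_l$.

Let $c=(c^\mu)$ be the new vector of kicks in block $k$, and put $c'=P_kc$. The induction hypothesis and (18) give $|c'-c|^2=o(N)$ and $|c|^2/N\to\alpha e_j/K=d_\tau$. Since

$$v_\tau=P\tilde X_k^{\mathsf T}c'/N,$$

it follows that $|v_\tau|^2\to d_\tau$.

For $l\ne k$, the vector $X_lv_\tau=P_l\tilde X_lv_\tau$ is a fresh Gaussian vector with variance $|v_\tau|^2$, with a bounded number of directions removed. For $l=k$, its component along $c'$ is

$$c'\,N|v_\tau|^2/|c'|^2=(1+o(1))\,c'.$$

The rest is again such a Gaussian vector, because $\tilde X_k^{\mathsf T}c'$ is independent of the part of $\tilde X_k$ orthogonal to $c'$. Removing a bounded number of directions does not affect empirical distributions or their second moments. This proves (21).

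Summing (21) over $\sigma\ge0$ gives the law of the prepared scheme, and $|v_0+\dots+v_L|\to1$.

The coefficients

$$\beta_{\tau\sigma}=\frac1{N|v_\sigma|^2}\sum_\mu c^\mu\,x^\mu\cdot v_\sigma$$

converge to constants by (21). These limits are the constants to be used in (20). The kicks are Lipschitz and $\|X_l\|=O(\sqrt N)$, so by induction this replacement changes each $v_\tau$ by $o(1)$ in length. The same is true of rounding all variables to $O(\log N)$ bits. The rule is then local.

Finally, clip the components of the output at $\pm C/\sqrt N$. The direction of the unclipped output is uniform on the sphere. For large $C$, clipping therefore changes the output, and by (C) the distribution of stabilities, arbitrarily little. It also ensures admissibility; a fixed vector with equal components is returned in the unlikely event that the clipped length is below $\frac12$.

For Ising patterns we use the universality of first-order iterations (Han 2025; see also Chen and Lam 2021), in the following form. Start from vectors that are independent of the pattern matrix $X$ and have standard Gaussian entries. Perform a fixed number of operations, each being a multiplication by $X/\sqrt N$ or its transpose, or an entrywise map of vectors already computed. The maps may depend on the entry, but have bounded Lipschitz constants and bounded values at zero. Then the averages over entries of Lipschitz functions of the results agree for Ising and Gaussian $X$, up to $o(1)$ in probability.

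Equations (19) and (20), the clipping and the computation of the final fields are such operations on the vectors $\sqrt Nv_\sigma$. The squared length of the clipped output is such an average. This proves Theorem 1(b). ∎

## 5. One sweep

For $r=1$ the optimisation in (7) can be carried out. For $0<q<1$ and $\ell>0$, let

$$\Psi(q,\ell)=\int \mathrm Dz\,\min_c\left[H\!\left(\frac{\sqrt q\,z+c-\kappa}{\sqrt{1-q}}\right)+\ell c^2\right].\tag{22}$$

As a function of $\ell$, this is concave and increases strictly from $0$ to $H(-\kappa)$. For $0<\gamma<H(-\kappa)$, let $\ell_\gamma(q)$ be the solution of $\Psi(q,\ell)=\gamma$.

**Theorem 2.** *For every $\alpha>0$ and real $\kappa$, the best limiting fraction of errors for admissible rules with one sweep is*

$$f_1(\alpha,\kappa)=\max_{0<\gamma<H(-\kappa)}\left[\gamma-\frac1\alpha\int_0^1\ell_\gamma(q)\,\mathrm dq\right].\tag{23}$$

*Proof.* Write $\Lambda(\gamma)$ for the integral in (23). A minimiser in (22) has $|c|\le\ell^{-1/2}$, so $\Psi\ge H(\ell^{-1/2}-\kappa)$. Hence $\ell_\gamma$ is bounded in $q$, and $\Lambda$ is finite.

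In any scheme, (4) and (22) show that the pattern at position $s$ is in error with probability at least $\gamma-\ell_\gamma(q(s))e(s)$. On the set where $q(s)$ is 0 or 1, we have $e(s)=0$ almost everywhere and the error probability is $H(-\kappa)>\gamma$. Integrating over $s$, with $\mathrm dq=\alpha e\,\mathrm ds$, gives $f_1\ge\gamma-\Lambda(\gamma)/\alpha$.

For the converse, the minimum in (22) is a semiconcave function of $z$, and the minimiser $c$ is unique wherever this function is differentiable. It is thus unique for almost every $z$, and $\partial\Psi/\partial\ell=\int \mathrm Dz\,c^2>0$. Denote this derivative at $\ell_\gamma(q)$ by $e_\gamma(q)$. Since $\ell_\gamma(q)$ is convex in $\gamma$, the function $\Lambda$ is convex and differentiable, with

$$\Lambda'(\gamma)=\int_0^1\frac{\mathrm dq}{e_\gamma(q)}.$$

As $\gamma\to0$, $e_\gamma(q)$ increases to infinity for each $q$, so $\Lambda'\to0$. As $\gamma\to H(-\kappa)$, $\ell_\gamma(q)$ increases to infinity, so $\Lambda'\to\infty$. There is therefore a $\gamma$ with $\Lambda'(\gamma)=\alpha$.

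Define the clock by $q(0)=0$ and $\mathrm ds=\mathrm dq/(\alpha e_\gamma(q))$, and take the minimiser in (22) as the kick. Then $q(1)=1$, and all the inequalities above are equalities. ∎

## 6. Many sweeps and local stability

The sets $\mathcal S_r(\alpha)$ increase with $r$. Let $\mathcal S_\infty(\alpha)$ be the closure of their union, and let $\mathcal F_q$ be generated by $U$ and the path of $B$ up to time $q$.

**Theorem 3.** *$\mathcal S_\infty(\alpha)$ is the closure of the set of laws of $B(1)+c$, where $c$ is $\mathcal F_1$-measurable and*

$$\alpha\,\mathbb Ec^2\le1,\qquad \alpha\,\mathbb E\operatorname{Var}(c\mid\mathcal F_q)\le1-q\quad\text{for all }q\in[0,1].\tag{24}$$

*Proof.* Given a scheme, include $s$ in $U$ and put $c=\sum_jc_j$. The first condition is (8). The kicks with $q_j(s)\le q$ are $\mathcal F_q$-measurable. By (4), the sum of the others has mean square at most $\int_{\{t:q(t)>q\}}e\,\mathrm dt\le(1-q)/\alpha$. This gives the second condition.

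Conversely, suppose that (24) holds. Take the clock $q(t)=t/r$, so that $e=1/(\alpha r)$. Put $n=\lceil\sqrt r\,\rceil$ and $J=r-n+1$. Let $M_0=0$ and

$$M_i=\sqrt{\frac n{n+1}}\;\mathbb E[c\mid\mathcal F_{(i-1)/r}],\qquad D_i=M_i-M_{i-1},\qquad \delta_i=\alpha r\,\mathbb ED_i^2$$

for $1\le i\le J$. The $D_i$ are orthogonal, and (24) gives, for $j\le J$,

$$\sum_{i=j}^J\delta_i\le\frac n{n+1}(r-j+2)\le r-j+1.$$

Place consecutive intervals $I_1,\dots,I_J$ of lengths $\delta_i$ so that the last ends at $r$. Then $I_i\subset[i-1,r]$. Omitting terms with $\delta_i=0$, define

$$c_j=\sum_i\frac{|I_i\cap[j-1,j]|}{\delta_i}\,D_i.$$

Only terms with $i\le j$ occur, so $c_j$ is $\mathcal F_{(j-1)/r}$-measurable. Let $a(\cdot)$ be the step function equal to $a_j$ on $[j-1,j)$. Then

$$\mathbb E\Big(\sum_ja_jc_j\Big)^2=\frac1{\alpha r}\sum_i\frac1{\delta_i}\Big(\int_{I_i}a\Big)^2\le\frac1{\alpha r}\sum_ja_j^2,$$

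which is (4). The total kick is $M_J$, and by (24) it tends to $c$ in $L^2$ as $r\to\infty$. ∎

In a replica-symmetric ground state for a cost function of the stabilities, the stabilities are distributed as $Z+F(Z)$. Here $Z$ is standard normal, $z+F(z)$ is non-decreasing and $\alpha\,\mathbb EF(Z)^2=1$. The condition of de Almeida and Thouless (1978) for its local stability is (Bouten 1994)

$$\alpha\,\mathbb EF'(Z)^2\le1,\tag{25}$$

where the left side is infinite if $F$ is not locally absolutely continuous.

**Corollary.** *If $\alpha\,\mathbb EF(Z)^2\le1$ and (25) holds, the law of $Z+F(Z)$ belongs to $\mathcal S_\infty(\alpha)$. If $\alpha\,\mathbb EF(Z)^2=1$ and $z+F(z)$ is non-decreasing, then (25) is also necessary.*

*Proof.* Let $F_k$ be the coefficients of $F$ in the orthonormal Hermite basis. For $c=F(B(1))$,

$$\mathbb E\operatorname{Var}(c\mid\mathcal F_q)=\sum_kF_k^2(1-q^k),\qquad \mathbb EF'(Z)^2=\sum_kkF_k^2.$$

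As $q$ increases to 1, $(1-q^k)/(1-q)$ increases to $k$. The second condition in (24) is thus equivalent to (25) for this $c$, which proves sufficiency.

For necessity, let $c^{(n)}$ satisfy (24), and let the law of $B(1)+c^{(n)}$ tend to that of $Z+F(Z)$. Any limit of the pairs $(B(1),B(1)+c^{(n)})$ couples these two distributions with mean square distance at most $1/\alpha$. The monotone coupling has mean square distance exactly $1/\alpha$ and is the unique optimal one. Hence $c^{(n)}\to F(B(1))$ in probability. Since $\mathbb E(c^{(n)})^2\le\mathbb EF(Z)^2$, the convergence also holds in $L^2$. Conditions (24) pass to this limit and give (25). ∎

For storage at the bound (1), $F(z)=\max(\kappa-z,0)$ and

$$\mathbb EF(Z)^2=\mathbb EF'(Z)^2+\kappa\,\mathbb EF(Z).$$

Condition (25) therefore holds exactly when $\kappa\ge0$. This is the sign condition found in the appendix of Gardner (1988) from the eigenvalues at the saddle point. With (8) and the appendix below, it follows that for $\kappa\ge0$ the error $f_r(\alpha,\kappa)$ tends to zero as $r\to\infty$ if and only if $\alpha\le\alpha_c(\kappa)$. Above capacity, the Gardner–Derrida solution for the number of errors has a discontinuous $F$, so its distribution lies outside $\mathcal S_\infty(\alpha)$.

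## 7. Conclusions

The distributions of stabilities that a site can learn in a fixed number of sweeps, with $o(N)$ bits per bond, have been determined for all storage ratios. The answer is Gardner's constraint (8) with the order of the presentations restored. Arbitrary computation and a large memory give no advantage over Hebbian updates with a bounded number of variables per bond, although this number depends on the accuracy required. The local stability condition of the replica method also acquires an operational meaning, since it decides whether a replica-symmetric ground state can be learned.

Several restrictions remain. The number of sweeps is fixed before $N\to\infty$, and the order of presentation is the same in every sweep. Sites do not exchange the contents of their memories, so rules that use the local fields of other sites are not covered. For finite $r\ge2$ the variational problem has not been solved in closed form. Extensions to biased patterns and to networks with hidden units are also open.

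## Appendix

Here it is shown that, for $0<\delta<\frac12$,

$$f_r(\alpha,\kappa)\le f_r(\alpha,\kappa+\delta^{5/2})\le f_r(\alpha,\kappa)+5\delta.\tag{A1}$$

Only the second inequality needs proof. Given a scheme, put $S(s)=\sum_je_j(s)$. Set all the kicks to zero on an independent event of probability $2\delta$, and then add $\delta e_j/\sqrt S$ to $c_j$. Nothing is added if $S=0$. Since $\sqrt{1-2\delta}+\delta\le1$, the Minkowski and Schwarz inequalities show that (4) still holds. Outside the exceptional event, $\lambda$ has increased by $\delta\sqrt S$.

If $S\ge\delta^3$, this increase is at least $\delta^{5/2}$. If $S<\delta^3$, the original total kick exceeds $\delta$ in size with probability at most $\delta$. The original $\lambda$ then lies in $[\kappa,\kappa+\delta^{5/2})$ with probability at most $3\delta$, because $B(1)$ is standard normal. This proves (A1).

The indicator of $\lambda<\kappa$ lies between Lipschitz functions that differ from it only in an arbitrarily short interval around $\kappa$. Theorem 1 and (A1) therefore show that (7) is the best limiting expected fraction of errors. The bound (A1) does not depend on $r$, so the same argument applies in the limit taken in § 6.

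## References

Bolthausen E 2014 *Commun. Math. Phys.* **325** 333

Bouten M 1994 *J. Phys. A: Math. Gen.* **27** 6021

Braverman M, Garg S, Li Q, Wang S, Woodruff D P and Zhang J 2024 arXiv:2403.20283

Celentano M, Montanari A and Wu Y 2020 The estimation error of general first order methods *Proc. 33rd Conf. on Learning Theory*

Chen W-K and Lam W-K 2021 Universality of approximate message passing algorithms *Electron. J. Probab.* **26**

Dagan Y, Kur G and Shamir O 2019 arXiv:1902.03498

de Almeida J R L and Thouless D J 1978 *J. Phys. A: Math. Gen.* **11** 983

El Alaoui A and Montanari A 2022 *IEEE Trans. Inf. Theory* **68** 7423

El Alaoui A and Sellke M 2022 *J. Stat. Phys.* **189** 27

Eldan R 2020 *Probab. Theory Relat. Fields* **176** 737

Gardner E 1988 *J. Phys. A: Math. Gen.* **21** 257

Gardner E and Derrida B 1988 *J. Phys. A: Math. Gen.* **21** 271

Guo D, Shamai S and Verdú S 2005 *IEEE Trans. Inf. Theory* **51** 1261

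Han Q 2025 Entrywise dynamics and universality of general first order methods *Ann. Stat.* **53** (arXiv:2406.19061)

Huang B and Sellke M 2025 *Commun. Pure Appl. Math.* **78** 60

Huang B, Sellke M and Sun N, Algorithmic threshold for random perceptron models (announced)

Kinouchi O and Caticha N 1992 *J. Phys. A: Math. Gen.* **25** 6243

Lyu X, Tal A, Wu H and Yang J 2023 arXiv:2310.08070

Marton K 1986 *IEEE Trans. Inf. Theory* **32** 445

Montanari A 2019 Optimization of the Sherrington–Kirkpatrick Hamiltonian *Proc. 60th IEEE Symp. on Foundations of Computer Science*

Montanari A and Zhou K 2024 arXiv:2406.02970

Payaró M and Palomar D P 2009 *IEEE Trans. Inf. Theory* **55** 3613

Shcherbina M and Tirozzi B 2003 *Commun. Math. Phys.* **234** 383

Subag E 2021 *Commun. Pure Appl. Math.* **74** 1021

Talagrand M 1996 *Geom. Funct. Anal.* **6** 587

Yin Y Q, Bai Z D and Krishnaiah P R 1988 *Probab. Theory Relat. Fields* **78** 509
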